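# The Exact Modulus for Coerciveness of Two Classes of Merit Functions for Symmetric Cone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Pan and Chen proved that the EP merit functions of the symmetric cone complementarity problem are coercive under the uniform Jordan $P$-property. For the implicit Lagrangian merit function they needed a further hypothesis, such as Lipschitz continuity. We remove that hypothesis and determine how far the quadratic lower bound in the uniform Jordan $P$-property can be lowered. Replace it by $t\theta(t)$, where $\theta\not\equiv0$ is nonnegative, nondecreasing and $O(t)$ near zero. Then these merit functions are coercive for all continuous mappings in the resulting class if and only if $\theta$ is unbounded or the cone is polyhedral. In the remaining case the class contains a Lipschitz mapping with an unbounded solution set, so no merit function can be coercive. We also obtain optimal growth exponents under the uniform Jordan $P$-property, assuming polynomial growth of the mapping in the case of the implicit Lagrangian, and necessary and sufficient conditions for coerciveness for feasible monotone problems.

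**Keywords** Symmetric cone complementarity problem · Jordan algebra · EP merit functions · Implicit Lagrangian function · Coerciveness

## 1 Introduction

Let $(\mathbb V,\circ,\langle\cdot,\cdot\rangle)$ be a Euclidean Jordan algebra with cone of squares $\mathcal K$, and let $F:\mathbb V\to\mathbb V$ be continuous. The symmetric cone complementarity problem (SCCP) asks for $\zeta\in\mathbb V$ with

$$\zeta\in\mathcal K,\qquad F(\zeta)\in\mathcal K,\qquad \langle\zeta,F(\zeta)\rangle=0. \tag{1}$$

Nonlinear, second-order cone and semidefinite complementarity problems are all of this form. Many algorithms for (1) minimize a merit function, that is, a nonnegative function whose zeros are the solutions. Their iterates stay bounded when this function is coercive; see [2].

Write $x_+$ and $x_-$ for the projections of $x$ onto $\mathcal K$ and $-\mathcal K$. The EP functions [3, 4] and the vector-valued implicit Lagrangian [5, 6] are

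$$\begin{aligned}
\phi_\alpha(x,y)&:=-x\circ y+\tfrac1{2\alpha}[(x+y)_-]^2, &&0<\alpha\le1,\\
\phi_\beta(x,y)&:=-x\circ y+\tfrac1{2\beta}[(x_-)^2+(y_-)^2], &&0<\beta<1,\\
\phi_{\rm MS}(x,y)&:=x\circ y+\tfrac1{2\tau}\big\{[(x-\tau y)_+]^2-x^2+[(y-\tau x)_+]^2-y^2\big\}, &&0<\tau\ne1 .
\end{aligned}$$

We also use the natural residual $r(x,y):=x-(x-y)_+$. The merit functions $f_\alpha$, $f_\beta$, $f_{\rm MS}$ and $R$ are obtained by taking $\phi=\phi_\alpha,\phi_\beta,\phi_{\rm MS},r$ in $\frac12\|\phi(\zeta,F(\zeta))\|^2$.

On the nonnegative orthant, growth results for such functions go back to Tseng [7] and to Kanzow and Fukushima [8]. On symmetric cones, Pan and Chen [1] showed that all four functions are coercive for affine mappings with the $P$-property. For nonlinear mappings they assumed the uniform Jordan $P$-property of Tao and Gowda [9], which is the case $\theta(t)=\rho t$, $\rho>0$, of

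$$\lambda_{\max}\big[(\zeta-\xi)\circ(F(\zeta)-F(\xi))\big]\ \ge\ \|\zeta-\xi\|\,\theta(\|\zeta-\xi\|)\qquad\text{for all }\zeta,\xi\in\mathbb V. \tag{2}$$

This gave the coerciveness of $f_\alpha$ and $f_\beta$. For $f_{\rm MS}$ and $R$ they also required either Lipschitz continuity or an asymptotic angle condition [1, Theorems 4.2 and 4.3].

Several other sufficient conditions are known. Kong, Tunçel and Xiu [6] obtained a global error bound for the implicit Lagrangian under the uniform Cartesian $P$-property and Lipschitz continuity. Han [10] proved the coerciveness of the natural residual and of related functions under a generalized weak coerciveness condition, which relaxes strong monotonicity. Penalized complementarity functions were treated in [11, 12].

This paper identifies exactly which functions $\theta$ in (2) force coerciveness. Let $\theta\not\equiv0$ be nonnegative, nondecreasing and $O(t)$ as $t\downarrow0$. Our main result, Theorem 4.2, states that for each of the four merit functions,

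> *every continuous $F$ satisfying (2) yields a coercive merit function if and only if $\theta$ is unbounded or $\mathcal K$ is polyhedral.*

Thus the additional hypotheses in [1] can be dropped, and the quadratic bound can be replaced at large distances by, for instance, $t\log t$. A linear bound is enough on the orthant and on no other symmetric cone.

Sufficiency for unbounded $\theta$ (Theorem 3.1) is a short argument, in the same spirit as the sufficient conditions in [9, 10]. It works under an $R_0$-type hypothesis that covers both the affine and the nonlinear cases of [1]. The polyhedral case follows from Theorem 3.2, which treats the Cartesian $P$-property with an arbitrary modulus on any symmetric cone. The main work is the converse (Theorem 4.1), for which we know of no precedent. On every nonpolyhedral symmetric cone we construct a Lipschitz mapping that satisfies (2) with $\theta(t)=\rho\min\{1,t\}$ and has an unbounded solution set.

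Two further results separate the two classes of merit functions.

- Under the uniform Jordan $P$-property, $f_\alpha$ and $f_\beta$ grow at least like $\|\zeta\|^4$. If also $\|F(\zeta)\|=O(\|\zeta\|^p)$ at infinity with $p\ge1$, then $f_{\rm MS}$ grows at least like $\|\zeta\|^{4/p}$. Neither exponent can be improved in general (Corollary 3.1 and Example 3.1).
- For monotone $F$, we characterize the coerciveness of $f_{\rm MS}$ and, when (1) is feasible, that of $f_\alpha$ and $f_\beta$ (Theorem 5.1).

Throughout, $F$ is continuous, $x\succeq y$ means $x-y\in\mathcal K$, and $C$ denotes a positive constant that may change from line to line. When two arguments are compared, $\Delta$ denotes the value at the unprimed one minus the value at the primed one.

## 2 Preliminaries

We use the standard theory of Euclidean Jordan algebras [13, 14]. Let $q$ be the rank of $\mathbb V$ and $e$ its unit. Each $x$ has a spectral decomposition $x=\sum_{j=1}^q\lambda_jc_j$ in a Jordan frame $\{c_1,\dots,c_q\}$. As in [1], the inner product is $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. It is associative, $\|c_j\|=1$, and $\|x\circ y\|\le\|x\|\|y\|$. We have $\|x_-\|=\operatorname{dist}(x,\mathcal K)$ and $|x|=x_+-x_-$. For $z\in\mathcal K$,

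$$\lambda_{\min}(x)\operatorname{tr}z\le\langle x,z\rangle\le\lambda_{\max}(x)\operatorname{tr}z,\qquad \|z\|\le\operatorname{tr}z\le\sqrt q\,\|z\|. \tag{3}$$

If $u,v\in\mathcal K$ and $\langle u,v\rangle=0$, then $u$ and $v$ have a common Jordan frame and $u\circ v=0$.

The algebra is a product $\mathbb V_1\times\dots\times\mathbb V_m$ of simple algebras, and we write $x=(x_1,\dots,x_m)$ accordingly. The cone $\mathcal K$ is polyhedral exactly when $\mathbb V$ is isomorphic to $\mathbb R^q$ with the componentwise product. Otherwise, any Jordan frame has a nonzero Peirce space $\mathbb V_{ij}$ with $i\neq j$.

For $r=r(x,y)$, the elements $u:=x-r=(x-y)_+$ and $v:=y-r=-(x-y)_-$ satisfy

$$x=u+r,\qquad y=v+r,\qquad u,v\in\mathcal K,\qquad u\circ v=0. \tag{4}$$

In particular, $\|x_-\|\le\|r\|$ and $\|y_-\|\le\|r\|$.

The next lemma results from applying Lemmas 3.3 and 4.2 of [1] to each simple factor.

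**Lemma 2.1** *Let $\kappa:=\min\{\tau,1/\tau\}$. There is a constant $C$ such that, for all $x,y\in\mathbb V$ and $\phi\in\{\phi_\alpha,\phi_\beta\}$,*

$$\|x_-\|^2+\|y_-\|^2\le C\|\phi(x,y)\|,\qquad \|x-(x-\kappa y)_+\|^2\le C\|\phi_{\rm MS}(x,y)\|.$$

We also need a classical device from the existence theory of complementarity problems.

**Lemma 2.2** *Let $G:\mathbb V\to\mathbb V$ be continuous and $T>0$. There are $z,v\in\mathcal K$ and $\mu\in\mathbb R$ with*

$$\operatorname{tr}z=T,\qquad G(z)=\mu e+v,\qquad \langle z,v\rangle=0 .$$

*Proof* The set $D=\{z\in\mathcal K:\operatorname{tr}z=T\}$ is compact and convex. By the Hartman–Stampacchia theorem [2], some $z\in D$ minimizes $\langle G(z),\cdot\rangle$ over $D$. The minimum equals $\mu T$ with $\mu=\lambda_{\min}(G(z))$. Take $v=G(z)-\mu e$. □

**Definition 2.1** A *modulus* is a nondecreasing function $\theta:[0,\infty)\to[0,\infty)$ such that $\theta\not\equiv0$ and $\theta(t)=O(t)$ as $t\downarrow0$. We say that $F$ has

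(i) the *Jordan $P$-property with modulus $\theta$* if (2) holds;

(ii) the *Cartesian $P$-property with modulus $\theta$* if, for all $\zeta,\xi\in\mathbb V$,
$$\max_{1\le i\le m}\langle\zeta_i-\xi_i,F_i(\zeta)-F_i(\xi)\rangle\ge\|\zeta-\xi\|\,\theta(\|\zeta-\xi\|);$$

(iii) the *$R_0$-property with modulus $\theta$* if, for all $\xi\in\mathbb V$ and $z\in\mathcal K\setminus\{0\}$, the increment $w=F(\xi+z)-F(\xi)$ satisfies
$$\max\big\{\lambda_{\max}(z\circ w)/\|z\|,\ \|w_-\|\big\}\ge\theta(\|z\|).$$

Clearly (i) implies (iii). When $\mathcal K$ is polyhedral, (i) and (ii) coincide. For $\theta(t)=\rho t$ they are the uniform Jordan and uniform Cartesian $P$-properties.

Recall that a linear transformation $L$ has the $R_0$-property if $0$ is the only solution of (1) with $F=L$. This is implied by the $P$-property [14].

## 3 Coerciveness of $f_\alpha$, $f_\beta$ and $f_{\rm MS}$

We begin by comparing the three smooth functions with the natural residual.

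**Proposition 3.1** *There is a constant $C$ such that, for all $x,y\in\mathbb V$, with $r=r(x,y)$ and $\phi\in\{\phi_\alpha,\phi_\beta\}$,*

$$C^{-1}\big(\|x\circ y\|+\|r\|^2\big)\le\|\phi(x,y)\|\le C\big(\|x\circ y\|+\|r\|^2\big), \tag{5}$$

$$\|r\|^2\le C\|\phi_{\rm MS}(x,y)\|. \tag{6}$$

*If $x$ and $y$ have a common Jordan frame, then also*

$$\|\phi_{\rm MS}(x,y)\|\le C\|r\|^2. \tag{7}$$

*Proof* Since $\|(x+y)_-\|\le\|x_-\|+\|y_-\|$, we have
$$\|\phi(x,y)+x\circ y\|\le C(\|x_-\|^2+\|y_-\|^2).$$
With (4), this gives the upper bound in (5). With Lemma 2.1, it gives $\|x\circ y\|\le C\|\phi(x,y)\|$.

To bound $r$, we use the argument behind the Powers–Størmer inequality [15]. Put $a=|x+y|$ and $b=|x-y|$, and let $a-b=\sum_j\lambda_jc_j$ be a spectral decomposition. Then
$$4\langle x\circ y,c_j\rangle=\langle a^2-b^2,c_j\rangle=\lambda_j\langle a+b,c_j\rangle,\qquad \langle a+b,c_j\rangle\ge|\langle a-b,c_j\rangle|=|\lambda_j|.$$
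Hence $\lambda_j^2\le4\|x\circ y\|$ for every $j$. As $2r=a-b+2(x+y)_-$, we obtain
$$\|r\|\le\sqrt{q\,\|x\circ y\|}+\|x_-\|+\|y_-\|.$$
Together with Lemma 2.1, this completes the proof of (5).

Next let $\tilde r=x-(x-\kappa y)_+$. By (4) applied to $(x,\kappa y)$, the elements $x-\tilde r$ and $y-\tilde r/\kappa$ lie in $\mathcal K$ and are orthogonal. So $r(x-\tilde r,y-\tilde r/\kappa)=0$. The function $r(\cdot,\cdot)$ is Lipschitz, so $\|r\|\le C\|\tilde r\|$, and (6) follows from Lemma 2.1.

In a common frame, $\phi_{\rm MS}$ and $r$ are computed eigenvalue by eigenvalue. By symmetry, it therefore suffices for (7) to show that $|\phi_{\rm MS}(a,b)|\le Cb^2$ for real numbers $a\ge b$. If $a\ge|b|/\kappa$, then $\phi_{\rm MS}(a,b)=\frac{\tau^2-1}{2\tau}b^2$. Otherwise $|a|\le|b|/\kappa$, and the bound is immediate. □

By (5) and (6), if $R$ is coercive then so are $f_\alpha$, $f_\beta$ and $f_{\rm MS}$. To study $R$, we use the familiar fact that $\zeta-r$ solves a perturbed problem [2], and we compare $\zeta$ with its own residual.

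**Theorem 3.1** *Let $F$ have the $R_0$-property with modulus $\theta$. For every $\zeta\in\mathbb V$, the residual $r=r(\zeta,F(\zeta))$ satisfies*

$$\theta(\|\zeta-r\|)\le\|F(r)-r\|. \tag{8}$$

*If $\theta$ is unbounded, then $R$, $f_\alpha$, $f_\beta$ and $f_{\rm MS}$ are coercive. In particular, they are coercive under the uniform Jordan $P$-property alone.*

*Proof* Write $\zeta=u+r$ and $F(\zeta)=v+r$ as in (4). We may assume $u\ne0$. Apply Definition 2.1(iii) with $\xi=r$ and $z=u$, so that $w=v+(r-F(r))$. Since $u\circ v=0$ and $v\in\mathcal K$,
$$\lambda_{\max}(u\circ w)\le\|u\|\,\|F(r)-r\|,\qquad \|w_-\|\le\|F(r)-r\|.$$
This proves (8). On a sublevel set of $R$, the residual $r$ is bounded, and so is $F(r)$ by continuity. If $\theta$ is unbounded, (8) then bounds $\zeta$. □

**Corollary 3.1** *The following estimates hold for all $\zeta$ of sufficiently large norm.*

(a) *If $F$ has the uniform Jordan $P$-property, then $\min\{f_\alpha(\zeta),f_\beta(\zeta)\}\ge C^{-1}\|\zeta\|^4$.*

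(b) *If, in addition, $\|F(\xi)\|\le C(1+\|\xi\|)^p$ for all $\xi$ and some $p\ge1$, then $f_{\rm MS}(\zeta)\ge C^{-1}\|\zeta\|^{4/p}$.*

(c) *If $F(\zeta)=L(\zeta)+b$ and $L$ has the $R_0$-property, then each of $f_\alpha$, $f_\beta$, $f_{\rm MS}$ is at least $C^{-1}\|\zeta\|^4$.*

*Proof* (a) Taking $\xi=0$ in (2) gives $\rho\|\zeta\|^2\le\|\zeta\circ F(\zeta)\|+\|\zeta\|\|F(0)\|$. Now use (5).

(b) By (8), $\|\zeta\|\le\|r\|+\rho^{-1}\|F(r)-r\|\le C(1+\|r\|)^p$. Now use (6).

(c) Let $z\in\mathcal K$ be a unit vector. The number $\max\{\lambda_{\max}(z\circ L(z)),\|L(z)_-\|\}$ can vanish only if $L(z)\in\mathcal K$ and $\langle z,L(z)\rangle=0$, which is excluded. By compactness and homogeneity, $F$ has the $R_0$-property with a modulus $\rho t$. The argument for (b), with $p=1$, gives $\|\zeta\|\le C(1+\|r\|)$. Now use (5) and (6). □

If $L$ lacks the $R_0$-property and $b=0$, the merit functions vanish on a ray. Hence they are coercive for every $b$ exactly when $L$ has the $R_0$-property, as is well known for the natural residual [2].

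The mapping $F(\zeta)=\zeta$ shows that the exponent $4$ is optimal. The exponent in (b) is optimal for every $p$, already on $\mathbb R^2$.

**Example 3.1** Let $p>1$ and $M=(2p-1)2^{p-1}$. Put $\psi(t)=t$ for $t\le1$ and $\psi(t)=t^{1/p}$ for $t\ge1$. On $\mathbb V=\mathbb R^2$ define
$$F_1(t,y)=t-(2y-\psi(t))_+^p,\qquad F_2(t,y)=y+My_+^p+\chi(t,y),$$
where $\chi(t,y)=(\min\{\psi(t),2y\})_+^{2p-1}$. Since $2-1/p\le p$, we have $\|F(\zeta)\|\le C(1+\|\zeta\|)^p$. The function $\chi$ is nondecreasing in $y$. For fixed $y$, it is Lipschitz in $t$ with constant $My_+^{p-1}$.

To verify the uniform Jordan $P$-property, take two distinct points. After interchanging them if necessary, one of the following cases occurs.

*Case 1: $\Delta y\ge|\Delta t|$.* Then $\Delta\chi\ge-M(y'_+)^{p-1}\Delta y\ge-M\Delta(y_+^p)$. So $\Delta y\,\Delta F_2\ge(\Delta y)^2$.

*Case 2: $\Delta t>|\Delta y|$.* Put $b=\psi(t)$ and $b'=\psi(t')$. If $(2y-b)_+\le(2y'-b')_+$, then $\Delta t\,\Delta F_1\ge(\Delta t)^2$. Otherwise $2y>b$ and $2\Delta y>\Delta b>0$, so that $\Delta\chi\ge\Delta(b_+^{2p-1})$. By the Cauchy–Schwarz inequality,
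$$\Delta y\,\Delta F_2\ge\frac{\Delta b}4\int_{b'}^b(1+s_+^{2p-2})\,ds\ge\frac{\Delta b}{4p^2}\int_{b'}^b[(\psi^{-1})'(s)]^2\,ds\ge\frac{(\Delta t)^2}{4p^2}.$$

So (2) holds with $\theta(t)=t/(8p^2)$. At $\zeta=(y^p,y)$ with $y\ge1$, the residual is $(0,y)$. By (7), $f_{\rm MS}(\zeta)\le Cy^4\le C\|\zeta\|^{4/p}$.

Under the Cartesian $P$-property, the modulus need not be unbounded. The proof freezes the bounded blocks, as in [1, 8]. Growth of the modulus is replaced by an iteration of Lemma 2.2.

**Theorem 3.2** *If $F$ has the Cartesian $P$-property with any modulus $\theta$, then $R$, $f_\alpha$, $f_\beta$ and $f_{\rm MS}$ are coercive.*

*Proof* Suppose that $\|\zeta^k\|\to\infty$ while $r^k=r(\zeta^k,F(\zeta^k))$ satisfies $\|r^k\|\le\gamma$. Passing to a subsequence, there is a nonempty index set $J$ such that $\|\zeta_i^k\|\to\infty$ for $i\in J$ and $\zeta^k_i\to\bar\zeta_i$ for $i\notin J$. Let $\mathbb V_J$ be the product of the factors indexed by $J$, with cone $\mathcal K_J$ and unit $e_J$. Choose $T$ such that $\delta:=\theta(T/\sqrt q)/\sqrt q>0$.

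We claim that, for every $\xi\in\mathbb V$, there is $z\in\mathcal K_J$ with

$$F_J(\xi+z)\succeq F_J(\xi)+\delta e_J. \tag{9}$$

Apply Lemma 2.2 in $\mathbb V_J$ to $G(z)=F_J(\xi+z)-F_J(\xi)$. The number $\langle z_i,F_i(\xi+z)-F_i(\xi)\rangle$ equals $\mu\operatorname{tr}z_i$ for $i\in J$ and vanishes for $i\notin J$. By (3), the largest of these numbers is at least $\|z\|\theta(\|z\|)\ge T\delta$. Since $0\le\operatorname{tr}z_i\le T$, we get $\mu\ge\delta$, and (9) follows.

Start from the point whose $J$-part is $(\gamma+1)e_J$ and whose other components are $\bar\zeta_i$. Applying (9) finitely many times, we reach a point $\xi$ with
$$\xi_J\succeq(\gamma+1)e_J,\qquad F_J(\xi)\succeq(\gamma+2)e_J,\qquad \xi_i=\bar\zeta_i\quad(i\notin J).$$
Let $\xi^k$ agree with $\xi$ on $J$ and with $\zeta^k$ off $J$. Then $\xi^k\to\xi$. The elements $a^k=\xi^k-r^k$ and $b^k=F(\xi^k)-r^k$ are bounded, and $a^k_J,b^k_J\succeq e_J$ for large $k$.

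Write $\zeta^k=u^k+r^k$ and $F(\zeta^k)=v^k+r^k$ as in (4). For $i\in J$ and large $k$,
$$\langle\zeta^k_i-\xi^k_i,F_i(\zeta^k)-F_i(\xi^k)\rangle=\langle u_i^k-a_i^k,v_i^k-b_i^k\rangle\le\langle a_i^k,b_i^k\rangle-\operatorname{tr}u_i^k\to-\infty .$$
For $i\notin J$ the left-hand side is zero. Since $\|\zeta^k-\xi^k\|\to\infty$, this contradicts Definition 2.1(ii). Hence $R$ is coercive, and so are the other three functions. □

## 4 Failure of Coerciveness for Bounded Moduli

We now show that the Jordan $P$-property with a bounded modulus is insufficient on every nonpolyhedral symmetric cone. Put
$$\omega(d):=\min\{d,d^2\},\qquad s_0:=0,\quad s_1:=4,\quad s_{k+1}:=8s_k^2\ \ (k\ge1),\qquad t_k:=s_k^2 .$$

The first ingredient is a folded plane curve. Its first coordinate returns to $\sqrt{t_k}$ at time $t_k$, and its bounded second coordinate separates the layers of each fold.

**Lemma 4.1** *There are $1$-Lipschitz functions $g:\mathbb R\to\mathbb R$ and $h:\mathbb R\to[0,2]$, with $g(t_k)=s_k$ and $h(t_k)=2$ for $k\ge1$, such that whenever $d:=t-t'\ge0$,*

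$$(\Delta g)^2\ge\tfrac1{16}\,\omega(d)\qquad\text{or}\qquad \Delta h\ge\tfrac38\min\{1,d\}. \tag{10}$$

*Proof* For $k\ge1$, put $a_k=\frac12(t_k+s_k+t_{k-1}-s_{k-1})$ and $I_k=[a_k,t_k]$. Since $s_k\ge8t_{k-1}$ and $s_k\ge4$, we have $4t_{k-1}\le a_k<t_k-2$.

Let $g$ be continuous with $g(0)=0$, slope $-1$ on each $I_k$, and slope $1$ elsewhere. Then $g(t_k)=s_k$, $g(t)\le t$ for all $t$, and $g\ge s_k$ on $[a_k,a_{k+1}]$.

Let $h$ be continuous with $h(0)=0$, slope $1$ on $[a_k,a_k+1]$ and on $[t_k-1,t_k]$, slope $-2/t_k$ on $[3t_k,4t_k]$, and slope $0$ elsewhere. Then $0\le h\le2$, $h(t_k)=2$, and $h$ is nondecreasing on $[4t_{k-1},3t_k]$.

Suppose that the first inequality in (10) fails, so that $|\Delta g|<\frac14\min\{\sqrt d,d\}$. Let $\ell$ be the measure of $[t',t]\cap\bigcup_jI_j$. Since $\Delta g=d-2\ell$,
$$\tfrac38d<\ell<\tfrac58d .$$
Let $k$ be the largest index with $a_k<t$. Then $t\le a_{k+1}$, $t'<t_k$ and $\ell\le t_k$. It follows that $d<\frac83t_k$ and $t-t_k\le d-\ell<\frac53t_k$. Moreover,
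$$t'\ge g(t')>g(t)-\tfrac14\sqrt d>s_k\Big(1-\tfrac14\sqrt{8/3}\Big)>\tfrac12s_k\ge4t_{k-1}.$$

Thus $[t',t]\subset[4t_{k-1},3t_k]$, and $[t',t]\cap I_k$ is an interval of length $\ell$. As $\ell<d$, this interval contains an endpoint of $I_k$. Therefore $\Delta h\ge\min\{1,\ell\}\ge\frac38\min\{1,d\}$. □

The second ingredient lives in the algebra $\mathbb S^2$ of real symmetric $2\times2$ matrices. Write
$$x=\begin{pmatrix}t&s\\ s&w\end{pmatrix},\qquad L(x):=\begin{pmatrix}w&-s-3w\\ -s-3w&t+4s+4w\end{pmatrix},$$
$$A:=\begin{pmatrix}2&-3\\-3&0\end{pmatrix},\quad B:=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad W_1:=\begin{pmatrix}2&1\\1&1\end{pmatrix},\quad W_2:=\begin{pmatrix}1&1\\1&2\end{pmatrix}.$$
The matrices $W_1$ and $W_2$ are positive definite with trace $3$. With $\varepsilon:=1/200$ and $\eta:=10^{-5}$, define the Lipschitz mapping

$$F_0(x):=L(x)+\varepsilon\,(g(t)-s)\,A+\big(\eta\,(h(t)-2)-1\big)B. \tag{11}$$

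**Proposition 4.1** (a) *For all $x,x'\in\mathbb S^2$,*
$$\max_{j=1,2}\ \langle W_j,\Delta x\circ\Delta F_0\rangle\ge\tfrac\eta4\,\omega(\|\Delta x\|).$$

(b) *There are positive semidefinite matrices $x^k,y^k$ such that $\langle x^k,y^k\rangle=0$, $\|x^k\|\to\infty$ and $y^k-F_0(x^k)\to0$.*

*Proof* (a) For $W\in\{W_1,W_2\}$ and $x,y\in\mathbb S^2$,
$$\langle W,x\circ y\rangle=W_{11}x_{11}y_{11}+W_{22}x_{22}y_{22}+3x_{12}y_{12}+(\operatorname{tr}x)y_{12}+(\operatorname{tr}y)x_{12}.$$
This yields

$$\begin{aligned}
\langle W_1,x\circ L(x)\rangle&=s^2-sw+w^2, &\qquad \langle W_2,x\circ L(x)\rangle&=s^2+3sw+5w^2,\\
\langle W_1,x\circ A\rangle&=t-7s-3w, & \langle W_2,x\circ A\rangle&=-t-7s-3w,\\
\langle W_1,x\circ B\rangle&=t+3s+w, & \langle W_2,x\circ B\rangle&=t+3s+w .
\end{aligned} \tag{12}$$

Both quadratic forms in the first line are at least $\frac12(s^2+w^2)$.

By symmetry, assume $d:=\Delta t\ge0$. Put
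$$\nu:=\big((\Delta s)^2+(\Delta w)^2\big)^{1/2},\qquad \delta:=\Delta g-\Delta s,$$
so that $\Delta F_0=L(\Delta x)+\varepsilon\delta A+\eta(\Delta h)B$. Choose $j=1$ if $\delta\ge0$ and $j=2$ otherwise. Applying (12) to $\Delta x$ gives
$$Q:=\langle W_j,\Delta x\circ\Delta F_0\rangle\ge\tfrac12\nu^2+\varepsilon\big(d|\delta|-8\nu|\delta|\big)+\eta\big(d\,\Delta h-4\nu|\Delta h|\big).$$

Since $|\delta|\le d+\nu$ and $(\Delta g)^2\le2\delta^2+2\nu^2$,
$$d|\delta|-8\nu|\delta|\ge\delta^2-9\nu|\delta|\ge\tfrac12\delta^2-\tfrac{81}2\nu^2\ge\tfrac14(\Delta g)^2-41\nu^2 .$$
Since $|\Delta h|\le2\min\{1,d\}$, we have $d|\Delta h|\le2\omega(d)$ and
$$4\eta\nu|\Delta h|\le\tfrac1{25}\nu^2+100\eta^2(\Delta h)^2\le\tfrac1{25}\nu^2+400\eta^2\omega(d).$$
As $\frac12-\frac{41}{200}-\frac1{25}>\frac14$, these estimates give
$$Q\ge\tfrac14\nu^2+\Big[\tfrac1{800}(\Delta g)^2+\eta\,d\,\Delta h\Big]-400\eta^2\omega(d).$$

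Under the first alternative in (10), the bracket is at least $(\frac1{12800}-2\eta)\omega(d)\ge\frac38\eta\,\omega(d)$. Under the second, it is again at least $\frac38\eta\,\omega(d)$. Hence
$$Q\ge\tfrac14\nu^2+\tfrac\eta4\omega(d)\ge\tfrac\eta4\big(2\nu^2+\omega(d)\big).$$
Finally, $\|\Delta x\|^2\le d^2+2\nu^2$, and $u\mapsto\min\{\sqrt u,u\}$ is nondecreasing and subadditive. So $\omega(\|\Delta x\|)\le\omega(d)+2\nu^2$, which proves (a).

(b) For $k\ge1$, take
$$x^k=\begin{pmatrix}s_k^2&s_k\\ s_k&1\end{pmatrix},\qquad y^k=\Big(1+\frac2{s_k}\Big)^2\begin{pmatrix}1&-s_k\\-s_k&s_k^2\end{pmatrix}.$$
These matrices are positive semidefinite and orthogonal. Since $g(t_k)=s_k$ and $h(t_k)=2$, we have $F_0(x^k)=L(x^k)-B$. Thus
$$y^k-F_0(x^k)=\frac4{s_k}\begin{pmatrix}1+1/s_k&-1\\-1&0\end{pmatrix}\to0. \qquad\square$$

**Theorem 4.1** *Suppose that $\mathcal K$ is not polyhedral, and let $\rho>0$. There is a Lipschitz mapping $F:\mathbb V\to\mathbb V$ that has the Jordan $P$-property with modulus $\rho\min\{1,t\}$ and for which the solution set of (1) is unbounded.*

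*Proof* Choose a Jordan frame with $\mathbb V_{12}\ne\{0\}$, and $v\in\mathbb V_{12}$ with $\|v\|^2=2$. Then $v^2\in\mathbb Rc_1+\mathbb Rc_2$ and $\langle v^2,c_i\rangle=\frac12\|v\|^2=1$ for $i=1,2$. So $v^2=c_1+c_2$.

Hence $x\mapsto tc_1+sv+wc_2$ is an isometric, trace-preserving isomorphism of $\mathbb S^2$ onto a subalgebra $\mathbb U$ of $\mathbb V$. It maps positive semidefinite matrices into $\mathcal K$. We identify $\mathbb S^2$ with $\mathbb U$.

Let $\Pi$ be the orthogonal projection onto $\mathbb U$, let $\Lambda$ be a Lipschitz constant of $F_0$, and set
$$\tilde F(\zeta):=F_0(\Pi\zeta)+(\Lambda+1)(\zeta-\Pi\zeta).$$
Given $\zeta,\zeta'\in\mathbb V$, write $\Delta\zeta=x+z$ with $x\in\mathbb U$ and $z\perp\mathbb U$. Put $y=F_0(\Pi\zeta)-F_0(\Pi\zeta')$ and
$$X:=\Delta\zeta\circ\Delta\tilde F=(x+z)\circ\big(y+(\Lambda+1)z\big).$$

If $\|z\|\ge\|x\|$, then
$$q\,\lambda_{\max}(X)\ge\operatorname{tr}X=\langle x,y\rangle+(\Lambda+1)\|z\|^2\ge\|z\|^2\ge\tfrac12\,\omega(\|\Delta\zeta\|).$$

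Suppose instead that $\|z\|<\|x\|$. For $u\in\mathbb U$ we have $\langle W_j,u\circ z\rangle=\langle W_j\circ u,z\rangle=0$. Also $\langle W_j,z^2\rangle\ge0$. By (3) and Proposition 4.1(a),
$$3\,\lambda_{\max}(X)\ge\max_j\langle W_j,X\rangle\ge\max_j\langle W_j,x\circ y\rangle\ge\tfrac\eta4\,\omega(\|x\|)\ge\tfrac\eta8\,\omega(\|\Delta\zeta\|).$$

In both cases $\lambda_{\max}(X)\ge\rho_0\,\omega(\|\Delta\zeta\|)$, where $\rho_0:=\min\{1/(2q),\eta/24\}$.

It remains to turn the points $x^k$ into exact solutions. Put $E_k=y^k-F_0(x^k)$, and choose $k_0$ such that $\|E_k\|\le\rho_0/4$ for $k\ge k_0$. Define
$$E(\zeta):=\sum_{k\ge k_0}\big(1-\|\zeta-x^k\|\big)_+\,E_k .$$
The points $x^k$ are more than $2$ apart, so the summands have disjoint supports. Hence $\|\Delta E\|\le\frac12\rho_0\min\{1,\|\Delta\zeta\|\}$, and
$$\lambda_{\max}\big[\Delta\zeta\circ\Delta(\tilde F+E)\big]\ge\lambda_{\max}(X)-\|\Delta\zeta\|\,\|\Delta E\|\ge\tfrac12\rho_0\,\omega(\|\Delta\zeta\|).$$

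The mapping $F:=(2\rho/\rho_0)(\tilde F+E)$ is therefore Lipschitz and has the stated modulus. For $k\ge k_0$ we have $F(x^k)=(2\rho/\rho_0)y^k$, so $x^k$ solves (1). □

We can now state the main result.

**Theorem 4.2** *Let $\theta$ be a modulus, and let $f$ be any one of $f_\alpha$, $f_\beta$, $f_{\rm MS}$ and $R$. The following statements are equivalent.*

(a) *The function $f$ is coercive for every continuous $F:\mathbb V\to\mathbb V$ that has the Jordan $P$-property with modulus $\theta$.*

(b) *The solution set of (1) is bounded for every Lipschitz $F:\mathbb V\to\mathbb V$ that has the Jordan $P$-property with modulus $\theta$.*

(c) *The modulus $\theta$ is unbounded, or $\mathcal K$ is polyhedral.*

*Proof* Theorem 3.1 gives (a) when $\theta$ is unbounded, and Theorem 3.2 gives (a) when $\mathcal K$ is polyhedral. Statement (a) implies (b), because $f$ vanishes on the solution set.

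If (c) fails, then $\mathcal K$ is not polyhedral and $\theta(t)\le\rho\min\{1,t\}$ for some $\rho>0$. Theorem 4.1 then shows that (b) fails. □

The $P$-property of a linear transformation tests only operator commuting pairs. One may ask whether (2) can be restricted to such pairs as well. It cannot, even for a Lipschitz mapping and a linear modulus.

**Example 4.1** In the Lorentz algebra on $\mathbb R^3$, let
$$F(x)=\big(x_1,\ -x_2-x_3,\ \psi(x_2)-x_3\big),\qquad \psi(t)=-1/(1+\exp t).$$
The increments $\Delta x$ and $\Delta F$ operator commute exactly when
$$0=\Delta x_2\,\Delta F_3-\Delta x_3\,\Delta F_2=\Delta x_2\,\Delta\psi+(\Delta x_3)^2.$$
As $\psi$ is strictly increasing, this forces $\Delta F=\Delta x\in\mathbb Re$. So the inequality in (2) holds with $\theta(t)=t/2$ for all such pairs.

At $\zeta^k=(k,k,0)$, the value $F(\zeta^k)$ is within $O(\exp(-k))$ of $(k,-k,0)$, which is complementary to $\zeta^k$. The functions $\phi_\alpha$, $\phi_\beta$, $\phi_{\rm MS}$ and $r$ have Lipschitz constants $O(k)$ on balls of radius $O(k)$ about the origin. Hence all four merit functions tend to zero along $\{\zeta^k\}$.

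## 5 Coerciveness for Monotone Mappings

For monotone mappings, coerciveness can be decided for each individual $F$, and here the two classes of merit functions differ. Define
$$\sigma(F):=\sup_{\zeta\in\mathbb V}\ \min\{\lambda_{\min}(\zeta),\ \lambda_{\min}(F(\zeta))\}.$$
Problem (1) is *feasible* if $\xi,F(\xi)\in\mathcal K$ for some $\xi$. It is *strictly feasible* if $\sigma(F)>0$. The sufficiency arguments below are the usual ones for monotone problems; compare [11, 16]. The necessity arguments rest on Lemma 2.2.

**Theorem 5.1** *Let $F:\mathbb V\to\mathbb V$ be continuous and monotone.*

(a) *Each of $f_{\rm MS}$ and $R$ is coercive if and only if $\sigma(F)=+\infty$.*

(b) *If (1) is feasible, each of $f_\alpha$ and $f_\beta$ is coercive if and only if $\sigma(F)>0$.*

*Proof* Write $\zeta=u+r$ and $F(\zeta)=v+r$ as in (4).

(a) Suppose that $\sigma(F)=+\infty$. Given $\gamma>0$, choose $\xi$ with $\xi,F(\xi)\succeq(\gamma+1)e$. If $\|r\|\le\gamma$, monotonicity gives
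$$0\le\langle u-(\xi-r),\,v-(F(\xi)-r)\rangle\le\langle\xi-r,F(\xi)-r\rangle-\operatorname{tr}u .$$
So $u$ is bounded. Hence $R$ and $f_{\rm MS}$ are coercive.

Suppose that $\sigma(F)<+\infty$, and fix $t>\sigma(F)$. For each $T>0$, Lemma 2.2 gives $\zeta=te+z$ with
$$F(\zeta)=\mu e+\tilde v,\qquad z,\tilde v\in\mathcal K,\qquad\langle z,\tilde v\rangle=0,\qquad\operatorname{tr}z=T.$$
The definition of $\sigma(F)$ forces $\mu\le\sigma(F)$. By monotonicity,
$$\mu T=\langle z,F(\zeta)\rangle\ge\langle z,F(te)\rangle\ge T\lambda_{\min}(F(te)).$$
So $\mu$ is bounded independently of $T$. The elements $\zeta$ and $F(\zeta)$ have a common Jordan frame, and the eigenvalues of $r$ lie in $[\mu,t]$. By (7), both $R$ and $f_{\rm MS}$ stay bounded as $T\to\infty$.

(b) Suppose that $\xi,F(\xi)\succeq\delta e$ with $\delta>0$. By (5), $\zeta\circ F(\zeta)$ and $r$ are bounded on a sublevel set of $f_\alpha$ or $f_\beta$. Monotonicity gives
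$$\delta\operatorname{tr}u\le\langle u,F(\xi)\rangle+\langle v,\xi\rangle\le\langle\zeta,F(\zeta)\rangle+\langle\xi,F(\xi)\rangle-\langle r,\xi+F(\xi)\rangle .$$
So that sublevel set is bounded.

Conversely, let $\xi$ be feasible and suppose that $\sigma(F)\le0$. Apply Lemma 2.2 to $G=F$, and write $F(z)=\mu e+\tilde v$. We have $\mu\le0$, since otherwise a small shift of $z$ in the direction $e$ would be strictly feasible. By monotonicity,
$$0\le\langle z-\xi,\ \mu e+\tilde v-F(\xi)\rangle\le\mu(T-\operatorname{tr}\xi)+\langle\xi,F(\xi)\rangle .$$
Hence $|\mu|T$ is bounded as $T\to\infty$. Now $\|z\circ F(z)\|=|\mu|\,\|z\|\le|\mu|T$, and the eigenvalues of $r(z,F(z))$ lie in $[\mu,0]$. By (5), $f_\alpha(z)$ and $f_\beta(z)$ stay bounded while $\|z\|\to\infty$. □

For example, $F\equiv e$ has $\sigma(F)=1$. Its EP merit functions are coercive, and its implicit Lagrangian merit function is not.

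## 6 Conclusions

The EP and implicit Lagrangian merit functions are coercive for every continuous mapping with the uniform Jordan $P$-property. Among the moduli of Definition 2.1, the Jordan $P$-property guarantees coerciveness exactly when the modulus is unbounded or the cone is polyhedral. The obstruction in the remaining case is an unbounded solution set, so it cannot be avoided by choosing another merit function.

Under the uniform Jordan $P$-property the two classes differ in their guaranteed rate of growth. For monotone mappings they differ in coerciveness itself. Since the Fischer–Burmeister function and the natural residual have comparable norms on symmetric cones [17], our coerciveness results for $R$ also hold for the Fischer–Burmeister merit function.
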